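# Diversified Recommendations beyond Logit Choice: √T Regret and a Sharp Diversity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recommender repeatedly shows a menu of $k$ out of $n$ items to an Agent whose preferences adapt to past selections, and collects the reward of the selected item. Rewards are set by an oblivious adversary. Existing algorithms for this problem assume that the Agent chooses in proportion to item scores. We remove this assumption and let each of the $\binom nk$ menus have its own unknown, history-dependent choice distribution.

We assume that every displayed item is selected with probability at least $1/m$, for a known integer $m>k$, and that the choice distributions drift by at most a known total $V$. Our algorithm has regret $\tilde O(\mathrm{poly}(m)\sqrt{n(1+V)T})$ against all item distributions of min-entropy at least $\log m$. For Agents who are Lipschitz in their selection histogram, $V=O(\log T)$, and the dependence on $n$ and $T$ is optimal up to logarithms for fixed $m$.

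The level $\log m$ is sharp. Against realizable distributions of any lower min-entropy, regret can be linear for $\binom{n-1}{k-1}/(2m)$ rounds when $n\ge 2m$, even for a static random-utility Agent and known rewards. Without the lower bound on selection probabilities, our algorithm loses an additional $O(k/m)$ per round, which is unavoidable.

## 1 Introduction

Imagine a platform that has decided what mix of content it would like a visitor to consume. It can only display menus, and the visitor makes the final choice. An item may be popular beside one neighbor and ignored beside another, and these effects may change as the visitor's history grows. How well must the platform understand the visitor in order to optimize what is consumed?

Agarwal and Brown [AB22] formulated this question as an adversarial bandit problem, and argued that diversity can make it tractable. Their Agent follows the Luce, or multinomial logit, rule: each item has a history-dependent score, and choice probabilities are proportional to the scores in the menu. Their algorithm, and its successor in [AB23], estimates the $n$ scores and then solves for menus that induce a desired item distribution.

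The Luce rule excludes near-duplicates that compete mainly with each other, decoy effects, and general mixtures of user types. Without it, there are exponentially many unrelated choice distributions, and most menus can never be tried. We show that diversity makes the problem tractable even then, and we determine how much diversity is needed.

### 1.1 Our Results

Call an Agent *$1/m$-dispersed* if every displayed item is selected with probability at least $1/m$. Let $C_m$ be the set of item distributions with no coordinate above $1/m$. The best point of $C_m$ in hindsight is the uniform distribution on the best $m$ items.

For any $1/m$-dispersed Agent with drift at most $V$, and rewards fixed in advance, we obtain regret
$$\tilde O\big(m^{11/2}\sqrt{n(1+V)T}\big)$$
against $C_m$ (Theorem 2). The algorithm is given $m$ and $V$, and nothing else about the Agent. It can also approximately enforce the entropy constraint of [AB22], at the cost of at most a factor $\sqrt n$.

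For Lipschitz Agents, the rate in $T$ is $\tilde O(\sqrt T)$ under uniform memory and $\tilde O(T^{1-c/2})$ under a memory horizon of $T^c$. The rates for Luce Agents in [AB22, AB23] are $\tilde O(T^{3/4})$ and $\tilde O(T^{1-c/4})$.

The benchmarks differ. Those papers compete with the distributions that are everywhere realizable for the particular Agent, a set which can be larger than $C_m$. We compete with those that are realizable for every $1/m$-dispersed Agent. Theorem 1 shows that, at our level of generality, raising the cap $1/m$ by any amount can force a search through the menus.

### 1.2 Summary of Contributions

1. We give a $\tilde O(\sqrt T)$-regret algorithm for dispersed Agents with logarithmic drift and arbitrary menu effects. Its bound is polynomial in all parameters.
2. We show that min-entropy $\log m$ is the exact threshold for such a guarantee, and that the price of dropping dispersion is $\Theta(k/m)$ per round.
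3. We develop two tools. The first uses polynomially many noisy choices to find a few menu distributions whose convex hull contains a target *exactly*. The second mixes these distributions with polylogarithmic overhead, although their effects are known only to square-root accuracy.

### 1.3 Related Work

Besides [AB22, AB23], the closest work is by Brown, Papadimitriou and Roughgarden [BPR24], who treat Luce recommendations within a framework for nonlinear control. That framework gives $O(\sqrt T)$ regret under full feedback for locally controllable dynamics that are known or locally action-linear, and $O(T^{3/4})$ under bandit feedback.

For general actions with unknown outcome distributions, regret against the best action scales with the square root of the number of actions [EMQ+23]. For logit assortments with adversarial scores, it is of order $\sqrt{n^kT}$ for fixed $k$ [CHW21].

Showing the top $k$ items is an improper linear optimization oracle for $C_m$, in the sense of [KKL09, HHLL18]. Those reductions need to see the oracle's output vector, which is hidden here, and they give $T^{2/3}$ regret under bandit feedback.

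We borrow several ingredients. Our recording rule is `UniformPad` from [AB22], with a new analysis. Our use of a stationary distribution follows Blum and Mansour [BM07]. We also use systematic sampling [Mad49], exponential weights on the capped simplex [KRS10], implicit exploration [KNVM14], and the log barrier [WL18].

### 1.4 Organization

Section 2 gives the model and the lower bounds. Section 3 develops the subroutines, and Section 4 gives the main algorithm. Full proofs are in the appendix.

## 2 Model and Preliminaries

Fix integers $2\le k<m\le n$ and a horizon $T$, and put $\Lambda=\lceil3\ln(nT)\rceil$. A *menu* is a $k$-subset of $[n]$. We write $\Delta(A)$ for the distributions supported on $A$, and $\mathbf 1_A$ for the indicator vector of $A$.

### 2.1 Recommendation Menus for General Agents

**Definition 1 (Choice Rules).** A choice rule $p$ assigns a distribution $p(K)\in\Delta(K)$ to every menu $K$.

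Reward vectors $\rho_1,\dots,\rho_T\in[0,1]^n$ are fixed in advance, and $\ell_t=\mathbf 1-\rho_t$ denotes the loss. In round $t$:

- The Agent has a hidden choice rule $p_t$, which may depend on the whole past and on private randomness.
- The Recommender then chooses a menu $K_t$, possibly at random.
- The Agent selects $i_t\sim p_t(K_t)$, and the Recommender observes $i_t$ and $\rho_t(i_t)$.

For a compact set $X$ of item distributions,
$$\mathrm{Regret}_X(T)=\max_{x\in X}\sum_{t}\langle\rho_t,x\rangle-\mathbb E\sum_t\rho_t(i_t).$$

**Definition 2 (Dispersion).** The Agent is $1/m$-dispersed if $p_t(K)_i\ge1/m$ for all $t$, all $K$, and all $i\in K$.

**Definition 3 (Drift).** The Agent has drift at most $V$ if there are deterministic numbers $\nu_t$ with $\sum_t\nu_t\le V$ such that $\|p_{t+1}(K)-p_t(K)\|_1\le\nu_t$ for every menu and every history.

These definitions cover the following cases.

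- **Luce Agents.** With scores in $[\lambda,1]$, as in [AB22], dispersion holds whenever $m\ge1+(k-1)/\lambda$. If the scores are $L$-Lipschitz in the normalized histogram of past selections, then $V=O(1+(L/\lambda)\log T)$.
- **Arbitrary menu effects.** Let each $p_t(K)$ be a separate $L$-Lipschitz function of that histogram, in $\ell_1$ norm. The histogram moves by at most $2/t$ in round $t$, so $V=O(1+L\log T)$. A discount factor of $1-T^{-c}$ adds $O(LT^{1-c})$.
- **Populations.** Let any number of dispersed Agents see the same menu in each round. Each rule may depend on everyone's histogram, and is $L$-Lipschitz in the largest change among them. The Recommender observes a uniformly random member. The average rule is then a dispersed Agent with $V=O(1+L\log T)$.

### 2.2 Realizable Distributions and the Diversity Threshold

Following [AB22], let $\mathtt{IRD}(p)=\mathrm{conv}\{p(K)\}_K$ be the set of item distributions that a random menu can induce. Define
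$$C_m=\{x\in\Delta([n]):\max_ix_i\le1/m\}.$$
These are the distributions of min-entropy at least $\log m$. The vertices of $C_m$ are the vectors $\mathbf 1_B/m$ with $|B|=m$.

**Lemma 1.** $C_m$ is the intersection of $\mathtt{IRD}(p)$ over all $1/m$-dispersed rules $p$.

A particular Agent may permit more concentrated distributions, but finding them can take exponentially long.

**Theorem 1 (Lower Bounds).** Let $n\ge2m$ and fix any algorithm.

(a) Let $0<\epsilon\le m^{-2}$ and $T\le\binom{n-1}{k-1}/(2m)$. There is a fixed $1/m$-dispersed rule $p$ for which the regret against
$$\{x\in\mathtt{IRD}(p):\max_ix_i\le1/m+\epsilon\}$$
is at least $\epsilon T/2$, with known constant rewards. If $\epsilon\le2^{-k}m^{-2}$, then $p$ can be taken to maximize a random utility.

(b) If $T\ge n$ and the Agent chooses uniformly from every menu, then some reward sequence forces $\mathrm{Regret}_{C_m}(T)=\Omega(\sqrt{nT/m})$.

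Taking $k$ large and then $n\to\infty$, part (a) rules out every bound of the form $\mathrm{poly}(n,m,1/\epsilon)\,T^{1-c}$ with $c>0$ for the cap $1/m+\epsilon$.

## 3 Realizing Item Distributions without a Choice Model

Our target is the whole of $C_m$, including its boundary. An item may be selected with probability exactly $1/m$ in every menu containing it, so there is no slack to absorb estimation error. The following subroutines deal with this.

### 3.1 Recording Playlists

For a set $A$ of $m-1$ items, let
$$P_A=\{y\in\Delta(A):y_i\ge1/m\ \text{ for all } i\in A\}=\{(\mathbf 1_A+\xi)/m:\xi\in\Delta(A)\}.$$
We find a list of menus, called a *playlist*, whose average choice distribution lies in $P_A$. Put $N=4m^6\Lambda$ and $\Gamma=4m^3\Lambda$.

**`Record`$(A)$:**

- For local rounds $t=1,\dots,N$, show the $k$ items of $A$ selected least often during this call, breaking ties arbitrarily.
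- Let $c_i(t)$ count the selections of $i$ through round $t$, and put $U(t)=\max_ic_i(t)-t/m$. Let $t_i$ be the last round in which $i\in A$ was not shown, or $0$ if there is none.
- Choose $j\in\{0,\dots,m-1\}$ such that no $U(t_i)$ lies in $(j\Gamma,(j+1)\Gamma)$. Let $s$ be the last time in $\{0,\dots,N\}$ with $U(s)\le j\Gamma$.
- Return the playlist $(K_{s+1},\dots,K_N)$.

Define the unobserved vector $y_A=\frac1{N-s}\sum_{t=s+1}^Np_t(K_t)$.

**Lemma 2.** `Record` is well defined, and $s<N$. Conditionally on the past, with probability at least $1-2mN^2e^{-2\Lambda}$, both of the following hold:

- $y_A(i)\ge1/m$ for every $i\in A\setminus K_N$.
- If the Agent is $1/m$-dispersed, then $y_A\in P_A$.

The cut at $s$ leaves two kinds of items. Some appear in every remaining menu, so dispersion gives their bound with no error. The others have a surplus of selections that exceeds the sampling noise.

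**Lemma 3.** Let $|B|=m$, and take any points $\hat y_j\in P_{B\setminus\{j\}}$ for $j\in B$. There is $\pi\in\Delta(B)$ with $\sum_j\pi_j\hat y_j=\mathbf 1_B/m$.

Thus $m$ playlists contain a vertex of $C_m$ in their convex hull, wherever their true vectors lie in the sets $P_A$.

### 3.2 Pessimistic Forecasts

We will apply Lemma 3 to forecasts of the vectors $y_A$. Our algorithm uses roughly $\sqrt T$ playlists roughly $\sqrt T$ times each. Charging each use for its estimation error would cost $T^{3/4}$ in total.

For regret, however, it is enough that forecasts do not *understate the loss* on average. We let an experts algorithm place the uncertain part of each forecast on items with high loss. The uncertain mass shrinks at the same rate as the experts' regret grows, so their product stays small.

Put $b=m\Lambda$.

**`Play`$(A)$:**

- For $b$ rounds, show an independent uniformly random menu from the playlist of $A$.
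- Return $\tilde\ell\in[0,1]^n$, where $\tilde\ell(i)$ is the average observed loss over the rounds in which $i$ was selected, or $0$ if there were none.

**`Forecast`$(A)$:** Phase $h\ge0$ consists of calls $2^h,\dots,2^{h+1}-1$ to `Play`$(A)$. Put $r=2^{-h/2}$.

- Let $f_h$ be the empirical distribution of selections over all earlier phases. Let $\bar f$ be a point of $P_A$ nearest to $f_h$ in $\ell_\infty$ norm, or any point of $P_A$ if $h=0$.
- Set $a_i=\max\{1/m,\bar f_i-2r\}$ for $i\in A$, and $\varepsilon=1-\sum_{i\in A}a_i$.
- Before call $s$, forecast $\hat y_s=a+\varepsilon w_s$. Here $w_s\in\Delta(A)$ has $w_s(i)\propto\exp(r\sum_{s'}\tilde\ell_{s'}(i))$, with the sum over earlier calls in this phase.

**Lemma 4.** Every forecast lies in $P_A$. Suppose $y\in P_A$ and $\delta\ge0$ satisfy $\|f_h-y\|_\infty\le2^{-h/2}+\delta$ in every phase $h\ge1$ that is reached. Then, over $S\le T$ calls,
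$$\sum_{s=1}^S\langle\tilde\ell_s,y-\hat y_s\rangle\le2m\Lambda^2+2m\delta S,\qquad\sum_{s=1}^S\|y-\hat y_s\|_1\le17m\sqrt S+2m\delta S.$$

### 3.3 Covering a Neighborhood with Few Vertices

We cannot record playlists for every vertex of $C_m$. The next lemma lets one small collection serve until the target has moved appreciably. Put $\sigma=1/(2048m^2)$ and
$$\mathcal N(x)=\{x'\in C_m:e^{-\sigma}x_i\le x'_i\le e^\sigma x_i\ \text{ for all } i\}.$$

**Lemma 5.** For every $x\in C_m$ with positive coordinates, one can construct a family $\mathcal B(x)$ of at most $64nm^2$ sets of size $m$ such that $\mathcal N(x)\subseteq\mathrm{conv}\{\mathbf 1_B/m:B\in\mathcal B(x)\}$.

## 4 Recommendations for General Adaptive Agents

We treat two kinds of target set together.

- For $X=C_m$, put $D=1$ and $\psi(x)=\sum_ix_i\ln x_i$.
- For $X=C_m\cap H$, where $H$ is closed and convex and contains the uniform distribution, put $D=n$ and $\psi(x)=-\sum_i\ln x_i$. The entropy constraint $H_c$ of [AB22] is an example.

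**Theorem 2 (Regret Bound for Algorithm 1).** Let the Agent be $1/m$-dispersed with drift at most $V$, and put
$$R=m^{11/2}\Lambda^2\sqrt{n(D+V)T}.$$
For every reward sequence fixed in advance, Algorithm 1 has $\mathrm{Regret}_X(T)=O(R)$. With probability at least $1-1/T$, the empirical distribution of selected items is within total variation distance $O(\sqrt{R/T})$ of $X$. The implied constants are absolute.

**Algorithm 1.** The inputs are $n,k,m,T,V$ and $X$. Set
$$Q=64nm^3,\quad J=\Big\lceil m^{5/2}\sqrt{\tfrac{nT}{D+V}}\Big\rceil,\quad\eta=\frac\sigma{4J},\quad\gamma=\frac\Lambda J,\quad Z=\Big\lfloor\frac T{QN+bJ}\Big\rfloor.$$
There are $Z$ *epochs*, each with a recording stage followed by $J$ *blocks*. Blocks are numbered consecutively across epochs. The target for block $\tau$ is
$$x_\tau=\arg\min_{x\in X}\ \eta\sum_{s<\tau}\langle g_s,x\rangle+\psi(x).$$
In each epoch:

1. Let $x$ be the target for the epoch's first block. For each distinct set $A=B\setminus\{j\}$ with $j\in B\in\mathcal B(x)$, run `Record`$(A)$ and start a new copy of `Forecast`$(A)$. Pad this stage to $QN$ rounds with arbitrary menus.
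2. In each block $\tau$:
   - Write $x_\tau$ as a mixture of the vectors $\mathbf 1_B/m$ with $B\in\mathcal B(x)$, and draw $B$ from this mixture.
   - Apply Lemma 3 to the current forecasts, draw $j\sim\pi$, and put $A_\tau=B\setminus\{j\}$. Let $q_\tau(i)$ be the probability, over these two draws, that $i\in A_\tau$.
   - Obtain $\tilde\ell_\tau$ from `Play`$(A_\tau)$, and update `Forecast`$(A_\tau)$.
   - Set $g^\circ_\tau(i)=\tilde\ell_\tau(i)/(q_\tau(i)+\gamma)$ and $g_\tau(i)=\min\{g^\circ_\tau(i),\,3J-\sum_sg_s(i)\}$, with the sum over earlier blocks of this epoch.

Show arbitrary menus in any remaining rounds.

The algorithm never enumerates menus. Apart from the convex minimization defining $x_\tau$, every step is explicit or is a linear program of polynomial size.

To see the rate, ignore all parameters except $T$ and $V$. Recording and forecasting cost $\tilde O(1)$ per epoch, for a total of $\tilde O(T/J)$. Keeping the target in one neighborhood per epoch costs $\tilde O(J)$, and drift costs $\tilde O(JV)$. Our choice of $J$ balances these terms.

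The same algorithm has a guarantee when dispersion fails entirely.

**Theorem 3 (Agents without Dispersion).** For every Agent with drift at most $V$, Algorithm 1 has
$$\mathrm{Regret}_X(T)\le(3k+1)T/m+O(R).$$
There are a fixed choice rule and constant rewards for which every algorithm has $\mathrm{Regret}_{C_m}(T)\ge(k-1)T/m$.

## 5 Conclusion and Future Work

For dispersed, slowly adapting Agents, optimizing over diverse consumption requires no structural model of choice. At min-entropy $\log m$, square-root regret is attainable with polynomial dependence on all parameters. Below that level, no such guarantee is possible without further assumptions.

We have not optimized the power of $m$, and it is far from our lower bound. It also remains open whether the same rate is possible for unknown, item-dependent dispersion, or against rewards that adapt to the Recommender's menus.

## A Standard Facts

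We use the following results. For the first three, see [CL06].

- **Azuma–Hoeffding.** A sum of $S$ martingale differences, each lying in a predictable interval of length 1, exceeds $a$ in absolute value with probability at most $2e^{-2a^2/S}$.
- **Hedge.** Exponential weights with rate $r$ on at most $m$ experts, with gains in $[0,1]$, has regret at most $(\ln m)/r+rS/8$ after $S$ steps.
- **Be the leader.** For every $x\in X$, the targets of Algorithm 1 satisfy
$$\sum_\tau\langle g_\tau,x_\tau-x\rangle\le\frac{\psi(x)-\min_X\psi}\eta+\sum_\tau\langle g_\tau,x_\tau-x_{\tau+1}\rangle.$$
- **Vector martingales [Pin94].** If Euclidean martingale differences have norms at most $c_j$, their sum has norm at least $a$ with probability at most $2\exp(-a^2/(2\sum_jc_j^2))$.
- **Bandit lower bound [ACFS02].** With $d\ge2$ arms, every algorithm has regret at least $\frac1{20}\min\{\sqrt{dT},T\}$ on some fixed reward sequence.

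## B Omitted Proofs for Section 2

### B.1 Proof of Lemma 1

Let $p$ be $1/m$-dispersed and let $w\in\mathbb R^n$. Relabel the items so that $w_1\ge\dots\ge w_n$. For $K=[k]$,
$$\langle w,p(K)\rangle\ge\frac1m\sum_{i\le k}w_i+\Big(1-\frac km\Big)w_k\ge\frac1m\sum_{i\le m}w_i=\max_{x\in C_m}\langle w,x\rangle.$$
By separation, $C_m\subseteq\mathtt{IRD}(p)$.

Conversely, consider the Luce rule that gives item $i$ score $(k-1)/(m-1)$ and every other item score 1. It is $1/m$-dispersed, and it never selects $i$ with probability above $1/m$. ∎

### B.2 Proof of Theorem 1

**(a)** Let $p^0$ choose uniformly from $K$ with probability $k/m$, and uniformly from $K\setminus\{1\}$ otherwise. It selects item 1 with probability exactly $1/m$ whenever that item is shown.

For a menu $K^*\ni1$, let $p$ agree with $p^0$ on all other menus. On $K^*$, it selects item 1 with probability $1/m+m\epsilon$, and the other items share the remainder equally. Since $m\epsilon\le1/m\le1-k/m$, this rule is $1/m$-dispersed. Item 1 has reward 1, and all other items have reward 0.

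For the comparator, show $K^*$ with probability $1/m$. Otherwise show item 1 with $k-1$ uniformly random items outside $K^*$. The induced distribution $x$ has $x_1=1/m+\epsilon$. The other items of $K^*$ have mass at most $1/m$, and items outside $K^*$ have mass at most $1/(n-k)\le1/m$. So $x$ belongs to the benchmark.

Runs of the algorithm against $p$ and $p^0$ can be coupled to agree until $K^*$ is first shown. The run against $p^0$ shows at most $T$ menus. Hence, for some $K^*$, the probability that it is ever shown is at most $T/\binom{n-1}{k-1}\le1/(2m)$. The algorithm's expected reward is then at most $T/m+m\epsilon T/(2m)$, so its regret is at least $\epsilon T/2$.

For the random-utility claim, we use a parity construction. With probability $1-k/m$, item 1 has utility $-1$ and the others have independent uniform utilities on $[0,1]$. With probability $k/m$, the utilities have the following joint density on $[0,1]^n$:
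$$1+\theta\,\chi(u_1)\prod_{i\in K^*\setminus\{1\}}\phi(u_i),\qquad\theta\in[0,1].$$
Here $\phi=1$ on $[0,\frac12]$, $\chi=1$ on $[\frac14,\frac34]$, and each function equals $-1$ elsewhere. Both integrate to zero. Every menu other than $K^*$ misses an item of $K^*$, so under this density its utilities are independent and uniform. The resulting rule therefore agrees with $p^0$ off $K^*$.

On $K^*$, the items other than 1 are symmetric, and the probability of item 1 increases by
$$\frac km\,\theta\int_0^1\chi(u)\min\{u,1-u\}^{k-1}\,du=\frac{2\theta}m\big(2^{-k}-2\cdot4^{-k}\big)\ge\frac{\theta\,2^{-k}}m.$$
If $\epsilon\le2^{-k}m^{-2}$, some $\theta$ makes the increase equal to $m\epsilon$.

**(b)** Partition the items into $\lfloor n/m\rfloor$ groups of size at least $m$, and give items in the same group the same reward. The Recommender and the uniform Agent together form a bandit algorithm whose arms are the groups. The uniform distribution on any group lies in $C_m$. The bandit lower bound now gives the claim. ∎

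## C Omitted Proofs for Section 3

### C.1 Proof of Lemma 2

Write $c^*(t)=\max_ic_i(t)$. We have $U(0)=0$ and
$$U(N)\ge\frac N{m-1}-\frac Nm\ge\frac N{m^2}=m\Gamma.$$
Only the $k<m$ items of $K_N$ have $t_i<N$. So one of the $m$ disjoint intervals $(j\Gamma,(j+1)\Gamma)$ contains no $U(t_i)$. Thus $j$ and $s$ exist, and $s<N$.

Next, we claim that
$$i\in A\setminus K_t\quad\Longrightarrow\quad c_i(t)\ge c^*(t)-1.\tag{1}$$
Take an item attaining $c^*(t)$. Just before its last selection up to time $t$, it had count $c^*(t)-1$ and was among the $k$ least selected items. So at most $k-1$ items had smaller counts at that time. Counts never decrease, so at most $k-1$ items have counts below $c^*(t)-1$ just before round $t$. All of these are shown in round $t$, which proves (1).

By Azuma–Hoeffding and a union bound, with probability at least $1-2mN^2e^{-2\Lambda}$,
$$\Big|c_i(v)-c_i(u)-\sum_{t=u+1}^vp_t(K_t)_i\Big|\le\sqrt{N\Lambda}=\Gamma/2\tag{2}$$
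for all $i\in A$ and all $0\le u<v\le N$. Assume this event.

Suppose $t_i>s$. The choice of $s$ gives $U(t_i)>j\Gamma$. The choice of $j$ then gives $U(t_i)\ge(j+1)\Gamma\ge U(s)+\Gamma$. By (1),
$$c_i(t_i)-c_i(s)\ge c^*(t_i)-1-c^*(s)\ge\frac{t_i-s}m+\Gamma-1.$$
By (2), it follows that $\sum_{t=s+1}^{t_i}p_t(K_t)_i\ge(t_i-s)/m$. Items outside $K_N$ have $t_i=N$, so this proves the first assertion.

Every item $i\in A$ is shown in all rounds after $\max\{s,t_i\}$. Under dispersion, each such round contributes at least $1/m$. This proves the second assertion. ∎

### C.2 Proof of Lemma 3

Write $m\hat y_j=\mathbf 1_B-e_j+\xi_j$ with $\xi_j\in\Delta(B\setminus\{j\})$. Let $\pi$ be a stationary distribution of the Markov chain on $B$ whose rows are the $\xi_j$. Then $\sum_j\pi_j\xi_j=\pi=\sum_j\pi_je_j$, so $\sum_j\pi_j\,m\hat y_j=\mathbf 1_B$. ∎

### C.3 Proof of Lemma 4

Fix a phase. Since $1/m\le a_i\le\bar f_i\le a_i+2r$, we have $0\le\varepsilon\le2mr$ and $\hat y_s\in P_A$.

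Since $y\in P_A$, the choice of $\bar f$ gives $\|\bar f-y\|_\infty\le2r+2\delta$. This is also trivially true in phase 0. Hence $a_i\le y_i+2\delta$ for every $i\in A$. As $\sum_{i\in A}(y_i-a_i)=\varepsilon$, we get
$$\sum_{i\in A}(y_i-a_i)_+\le\varepsilon+2m\delta.$$

Suppose the phase has $S_h\le r^{-2}$ calls, and let $G=\sum_s\tilde\ell_s$ be the sum over them. Its coordinates lie in $[0,S_h]$. By the Hedge bound,
$$\begin{aligned}\sum_s\langle\tilde\ell_s,y-\hat y_s\rangle&=\langle G,y-a\rangle-\varepsilon\sum_s\langle\tilde\ell_s,w_s\rangle\\&\le\varepsilon\Big(\max_{i\in A}G_i-\sum_s\langle\tilde\ell_s,w_s\rangle\Big)+2m\delta S_h\\&\le2mr\cdot\frac\Lambda r+2m\delta S_h.\end{aligned}$$
There are at most $1+\log_2T\le\Lambda$ phases, which gives the first inequality.

Both $\hat y_s$ and $\bar f$ dominate $a$ with excess mass $\varepsilon$. Therefore
$$\|\hat y_s-y\|_1\le2\varepsilon+m(2r+2\delta)\le6mr+2m\delta.$$
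Since $r\le\sqrt{2/s}$, summing over $s$ gives the second inequality. ∎

### C.4 Proof of Lemma 5

We work in $Y=mC_m=\{z\in[0,1]^n:\sum_iz_i=m\}$. Put $d=8m$ and $r=1/(8d^2)=4\sigma$.

**Step 1: points of small support.** Let $z\in Y$ have support $S$ with $|S|\le d$. We claim that
$$F(z)=\{h\in Y:\mathrm{supp}(h)\subseteq S,\ \|h-z\|_\infty\le r\}$$
lies in the convex hull of at most $d^2$ vertices of $Y$.

*Case 1: some $z_j$ lies in $[\frac1{2d},1-\frac1{2d}]$.* For $i\in S\setminus\{j\}$, define
$$(s_i,h^0_i)=\begin{cases}(+1,\ \max\{0,z_i-r\})&\text{if }z_i\le\frac12,\\(-1,\ \min\{1,z_i+r\})&\text{otherwise.}\end{cases}$$
Let $h^0$ vanish outside $S$, and choose $h^0_j$ so that its coordinates sum to $m$. Put $h^i=h^0+2dr\,s_i(e_i-e_j)$.

All these points lie in $Y$, because $2dr\le\frac12$ and coordinate $j$ differs from $z_j$ by at most $3dr<\frac1{2d}$. Any $h\in F(z)$ satisfies $0\le s_i(h_i-h^0_i)\le2r$. Hence $h=h^0+\sum_i\alpha_i(h^i-h^0)$ with every $\alpha_i\in[0,1/d]$, which is a convex combination. Each of these at most $d$ points is a mixture of at most $d$ vertices, by Carathéodory's theorem.

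*Case 2: every coordinate of $z$ is at distance less than $\frac1{2d}$ from $\{0,1\}$.* Rounding gives a set $B\subseteq S$ with $\|z-\mathbf 1_B\|_1<\frac12$, so $|B|=m$. For $h\in F(z)$, put
$$\alpha=\sum_{i\in B}(1-h_i)=\sum_{j\in S\setminus B}h_j\le\tfrac12.$$
If $\alpha=0$, then $h=\mathbf 1_B$. Otherwise
$$h=(1-\alpha)\mathbf 1_B+\sum_{i\in B,\ j\in S\setminus B}\frac{(1-h_i)h_j}\alpha\,\mathbf 1_{(B\setminus\{i\})\cup\{j\}}.$$
This convex combination uses a fixed family of at most $1+m(d-m)\le d^2$ vertices.

**Step 2: reduction to small support.** Let $w=mx$. Call an item *light* if $w_i\le\frac14$, and *heavy* otherwise. There are at most $4m$ heavy items. If there are no light items, then $m\mathcal N(x)\subseteq F(w)$ and we are done.

Otherwise, let $\omega\le m$ be the total light mass. Arrange the light items as consecutive intervals of lengths $w_i$ in $[0,\omega)$. For $u\in[0,\omega/(4m))$, define $z^u$ as follows. It equals $w$ on heavy items. Each of the points $u+j\omega/(4m)$, for $j=0,\dots,4m-1$, gives mass $\omega/(4m)$ to the light item whose interval contains it.

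The light coordinates of $z^u$ are at most $\frac12$. So $z^u\in Y$, and its support has size at most $d$. As $u$ varies, $z^u$ takes at most $n$ values. For uniform $u$, we have $\mathbb Ez^u=w$.

Take $w'\in m\mathcal N(x)$, and define
$$\theta_i=w'_i/w_i,\qquad\omega'=\sum_{i\text{ light}}w'_i,\qquad\omega_u=\sum_{i\text{ light}}\theta_iz^u_i.$$
Let $h^u_i=w'_i$ for heavy items, and $h^u_i=(\omega'/\omega_u)\theta_iz^u_i$ for light items. These coordinates sum to $m$, and each is within a factor $e^{3\sigma}\le1+r$ of the corresponding coordinate of $z^u$. In particular the light coordinates are at most 1, and $h^u\in F(z^u)$. Finally,
$$\mathbb E\Big[\frac{\omega_u}{\omega'}\Big]=1,\qquad\mathbb E\Big[\frac{\omega_u}{\omega'}\,h^u\Big]=w'.$$
So $w'$ is a convex combination of the $h^u$. Let $\mathcal B(x)$ be the union of the Step 1 families for the distinct $z^u$. It depends only on $x$, and it has at most $nd^2=64nm^2$ members. ∎

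## D Omitted Proofs for Section 4

### D.1 Stability of the Targets

Write $y_\tau=y_{A_\tau}$, and let $\hat y_\tau$ be the forecast for $A_\tau$ at the start of block $\tau$. Let $\mathbb E_\tau$ denote conditioning on everything before the draw of $A_\tau$. Lemma 3, together with the bound $\hat y_\tau\le\frac2m\mathbf 1_{A_\tau}$, gives
$$\mathbb E_\tau\hat y_\tau=x_\tau,\qquad x_\tau(i)\le\tfrac2m\,q_\tau(i).\tag{3}$$
Since $\tilde\ell_\tau\le\mathbf 1_{A_\tau}$, it follows that
$$\langle g_\tau,x_\tau\rangle\le\langle g^\circ_\tau,x_\tau\rangle\le2,\qquad\mathbb E_\tau\sum_ix_\tau(i)g_\tau(i)^2\le n.\tag{4}$$

**Lemma 6.** Every target in an epoch lies in $\mathcal N(x)$, where $x$ is the epoch's first target. So Algorithm 1 is well defined. Moreover, every $x^\circ\in X$ with $\min_ix^\circ_i\ge1/(nT)$ satisfies
$$\mathbb E\sum_\tau\langle g_\tau,x_\tau-x^\circ\rangle\le D\Lambda/\eta+\eta(n+6)ZJ.$$

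*Proof.* We proceed by induction over blocks, so (4) is available for all earlier blocks. In both cases, $\psi(x^\circ)-\min_X\psi\le D\Lambda$.

*Case $D=1$.* For cumulative estimates $G$, the target has the form $x_i=\min\{1/m,ce^{-\eta G_i}\}$, where $c$ is the least constant making the sum 1. If $G_i\le G'_i\le G_i+a/\eta$ for all $i$, monotonicity gives $c\le c'\le ce^a$. Therefore
$$x_ie^{-\eta(G'_i-G_i)}\le x'_i\le x_ie^a.$$
Within an epoch, the truncation of $g_\tau$ lets us take $a=3\eta J\le\sigma$, which proves stability. Applying the lower bound to a single step gives
$$\langle g_\tau,x_\tau-x_{\tau+1}\rangle\le\eta\sum_ix_\tau(i)g_\tau(i)^2.$$

*Case $D=n$.* Put $\theta_i=x_{\tau+1}(i)/x_\tau(i)-1$. Adding the first-order optimality conditions for $x_\tau$ and $x_{\tau+1}$, and using (4), gives
$$\sum_i\frac{\theta_i^2}{1+\theta_i}\le\eta\langle g_\tau,x_\tau-x_{\tau+1}\rangle\le2\eta\|\theta\|_\infty.$$
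The left side is at least $\|\theta\|_\infty^2/(1+\|\theta\|_\infty)$, so $\|\theta\|_\infty\le3\eta$. Each coordinate thus changes by a factor of at most $e^{4\eta}$ per block, and at most $e^\sigma$ per epoch. Also $\langle g_\tau,x_\tau-x_{\tau+1}\rangle\le6\eta$.

In both cases, the be-the-leader inequality and (4) finish the proof. ∎

### D.2 Proof of Theorem 2

Both claims are trivial if $R>T$, so assume $R\le T$. Then $T\ge m^{11}\Lambda^4n(D+V)$, and hence $R\ge m^{11}\Lambda^4n$. The parameter choices give
$$bZ\le T/J,\qquad QN+nm^8\Lambda^2\,\frac TJ+m^3\Lambda^2J(D+V)=O(R).\tag{5}$$
The number of rounds outside blocks is at most $(Z+1)QN+bJ$, which is $O(R)$ by (5). In particular, we may assume $Z\ge1$.

**Good events.** Epochs and blocks occupy deterministic time intervals. Let $\delta_\tau$ be the sum of the $\nu_t$ over the epoch containing block $\tau$. Then $\sum_\tau\delta_\tau\le JV$.

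Each playlist is recorded and played within one epoch. So, in every round of block $\tau$, the conditional law of the selected item, before that round's menu is drawn, is within $\ell_1$ distance $\delta_\tau$ of $y_\tau$.

For a playlist $A$ in an epoch with drift $\delta$, consider the following events.

- **(G1)** $y_A\in P_A$.
- **(G2)** $\|f_h-y_A\|_\infty\le2^{-h/2}+\delta$ in every phase $h\ge1$ that is reached.

Lemma 2 bounds the failure probability of (G1). The vector $f_h$ averages $(2^h-1)b\ge2^h\Lambda$ predictably chosen rounds. By Azuma–Hoeffding, (G2) therefore fails with probability at most $2e^{-2\Lambda}$ for each phase and coordinate. There are at most $T$ playlists, and $N\le T$. Hence all these events hold except with probability at most $4nT^3e^{-2\Lambda}\le1/(3T)$.

**Loss estimates.** Let $\bar\ell_\tau$ be the average of $\ell_t$ over block $\tau$, which is deterministic. Condition on the past and on $A_\tau$. A round-by-round coupling shows that the block's sequence of selections is within total variation distance $b\delta_\tau$ of $b$ independent draws from $y_\tau$.

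For independent draws, the set of rounds in which $i$ is selected is uniformly distributed given its size. The estimate for item $i$ would therefore have mean $\bar\ell_\tau(i)\big(1-(1-y_\tau(i))^b\big)$. If $y_\tau(i)\ge1/m$, then $(1-y_\tau(i))^b\le e^{-\Lambda}$. So for $i\in A_\tau$,
$$\bar\ell_\tau(i)-\beta_\tau\le\mathbb E_\tau[\tilde\ell_\tau(i)\mid A_\tau]\le\bar\ell_\tau(i)+\beta_\tau,\tag{6}$$
where
$$\beta_\tau=b\delta_\tau+e^{-\Lambda}+\mathbb 1\{\text{(G1) fails for some playlist of this epoch}\}.$$
The quantity $\beta_\tau$ is determined before block $\tau$, and $\sum_\tau\mathbb E\beta_\tau\le bJV+1$.

**Regret decomposition.** Let $x^\circ$ be the optimal comparator mixed with weight $1/T$ on the uniform distribution. This changes its total reward by at most 1. The expected loss in block $\tau$ is at most $b(\mathbb E\langle\bar\ell_\tau,y_\tau\rangle+\delta_\tau)$. By (3) and (5),
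$$\mathrm{Regret}_X(T)\le O(R)+b\,(\mathrm I+\mathrm{II}),\tag{7}$$
where
$$\mathrm I=\mathbb E\sum_\tau\langle\bar\ell_\tau,y_\tau-\hat y_\tau\rangle,\qquad\mathrm{II}=\mathbb E\sum_\tau\langle\bar\ell_\tau,x_\tau-x^\circ\rangle.$$

**Bounding I.** The vector $y_\tau-\hat y_\tau$ is determined by the past and $A_\tau$. It is supported on $A_\tau$ and has $\ell_1$ norm at most 2. By (6), replacing $\bar\ell_\tau$ with $\tilde\ell_\tau$ costs at most $2\mathbb E\beta_\tau$.

On the good events, apply Lemma 4 to each of the at most $ZQ$ playlists. Otherwise, bound each summand by 1. This gives
$$\mathrm I\le2m\Lambda^2ZQ+2mJV+2bJV+3.$$

**Bounding II.** By (6),
$$\bar\ell_\tau(i)-\beta_\tau-\frac\gamma{q_\tau(i)+\gamma}\le\mathbb E_\tau g^\circ_\tau(i)\le\bar\ell_\tau(i)+\beta_\tau.$$
By (3), $\sum_ix_\tau(i)/q_\tau(i)\le n$. Hence
$$\langle\bar\ell_\tau,x_\tau-x^\circ\rangle\le\mathbb E_\tau\langle g^\circ_\tau,x_\tau-x^\circ\rangle+2\beta_\tau+\gamma n.\tag{8}$$

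Truncation is rare. The variable $\gamma g^\circ_\tau(i)$ lies in $[0,1]$ and has conditional mean at most $\gamma$, so $\mathbb E_\tau e^{\gamma g^\circ_\tau(i)}\le e^{2\gamma}$. By Markov's inequality, the sum of $g^\circ_\tau(i)$ over an epoch exceeds $3J$ with probability at most $e^{-\gamma J}=e^{-\Lambda}$. Thus $\Pr[g_\tau\ne g^\circ_\tau]\le ne^{-\Lambda}$.

By (4) and $0\le g_\tau\le g^\circ_\tau$, replacing $g^\circ_\tau$ with $g_\tau$ in (8) costs at most $2ne^{-\Lambda}$ in expectation. Lemma 6 now gives
$$\mathrm{II}=O\big(m^2\Lambda JD+n\Lambda Z+bJV\big).$$

Combining the two bounds with $bZ\le T/J$, we obtain
$$b\,(\mathrm I+\mathrm{II})=O\big(nm^4\Lambda^2\,T/J+m^3\Lambda^2J(D+V)\big)=O(R).$$
With (7), this proves the regret bound.

**Diversity.** Let $\bar x\in X$ be the average of the targets. For a round $t$ inside a block, let $\mu_t$ be the conditional law of $i_t$ before the menu is drawn, and let $\tau(t)$ be its block. Up to $\ell_1$ error $O(R)$ from the other rounds, the vector $\sum_{t\le T}e_{i_t}-T\bar x$ equals
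$$\sum_t(e_{i_t}-\mu_t)+\sum_t(\mu_t-y_{\tau(t)})+b\sum_\tau(y_\tau-\hat y_\tau)+b\sum_\tau(\hat y_\tau-x_\tau),$$
where $t$ ranges over rounds inside blocks.

The first and fourth sums are martingales. Except with probability $4e^{-\Lambda}$, both have Euclidean norm $O(\sqrt{bT\Lambda})$. Their $\ell_1$ norms are then $O(\sqrt{nbT\Lambda})=O(\sqrt{RT})$.

The second sum has $\ell_1$ norm at most $bJV=O(R)$. On the good events, Lemma 4 and Cauchy–Schwarz bound the norm of the third by
$$17m\,bZ\sqrt{QJ}+2mbJV=O\big(T\sqrt{nm^5/J}+R\big)=O(\sqrt{RT}),$$
using (5). The total failure probability is at most $1/(3T)+4e^{-\Lambda}\le1/T$. Dividing by $T$ completes the proof. ∎

### D.3 Proof of Theorem 3

Equations (3) and (4), Lemma 6, and the decomposition (7) do not use dispersion. Call the $k$ items in the last recorded menu of a playlist *exceptional*. Replace (G1) with the event that $y_A(i)\ge1/m$ for every non-exceptional $i\in A$. By Lemma 2, the same probability bound applies.

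On this event, since $\hat y_\tau\in P_{A_\tau}$,
$$\langle\bar\ell_\tau,y_\tau-\hat y_\tau\rangle\le\sum_i(\hat y_\tau(i)-y_\tau(i))_+\le\frac{k+1}m.$$
Hence $\mathrm I\le ZJ(k+1)/m+1$.

The upper bound in (6) still holds for all items of $A_\tau$. The lower bound can fail only for exceptional items, and by at most 1. By (3), this adds to the right side of (8) at most
$$\mathbb E_\tau\sum_{i\text{ exceptional in }A_\tau}\frac{x_\tau(i)}{q_\tau(i)+\gamma}\le\frac{2k}m.$$
The rest of the bound on II is unchanged. Since $bZJ\le T$, inequality (7) gives the upper bound.

For the lower bound, fix a set of $k-1$ items. Give them reward 1, and give all other items reward 0. Every menu contains an item outside this set, so the Agent can always select such an item. The Recommender then earns 0, while the best point of $C_m$ earns $(k-1)T/m$. ∎
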